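# The Reference Matrix in Vector-valued Prediction: From Zero Initialization to Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear predictors with $k$ outputs and a convex Lipschitz loss, whose parameter matrix lies in a unit Frobenius ball around a reference matrix $W_0$. The known convex lower bounds for this model, and its known connection to Stochastic Convex Optimization (SCO), use specially designed reference matrices. We ask how hard the problem is for a *given* $W_0$.

First, we show that if $W_0$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and there are enough features, the sample complexity of uniform convergence is
$$\min\Big\{k/\epsilon^2,\ e^{1/\epsilon^2}\prod_{t:\,\sigma_t>\epsilon}\sqrt{\sigma_t/\epsilon}\Big\},$$
up to a constant factor in $\epsilon$. Whenever $\sigma_1\le e^{1/\epsilon^2}$, this is also the sample complexity of Empirical Risk Minimization (ERM), however ties are broken. In particular, at $W_0=0$ the worst-case excess risk of every ERM on $n$ examples is $\Theta(\min\{\sqrt{k/n},1/\sqrt{\log n}\})$.

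Second, we transform any $d$-dimensional SCO problem with $N$ possible examples into a prediction problem with $W_0=0$ and $d+O(\log N)$ outputs. The transformation loses a factor of $O(\sqrt{\log N})$ in excess risk, and we prove that this factor is optimal.

## 1 Introduction

A vector-valued predictor (VVP) is a function
$$x\ \to\ \ell(Wx),$$
where $W\in\mathbb R^{k\times m}$ is learned and $\ell:\mathbb R^k\to\mathbb R$ is a fixed loss. Following Magen and Shamir (2023), we restrict $W$ to a unit Frobenius ball around a reference matrix $W_0$, which plays the role of an initialization. For $k=1$ the position of this ball does not affect the sample complexity. For large $k$ it does.

Schliserman and Koren (2024) proved two results about this model for convex Lipschitz losses. They showed that some ERM needs $\widetilde\Omega(k/\epsilon^2)$ examples, matching an upper bound of Maurer (2016). They also converted general $d$-dimensional SCO into VVP with $d+2$ outputs. Both proofs choose $W_0$ so that $W_0x$ identifies the example $x$. The loss reads this identifier and then applies a different convex function to each example. In effect, the reference matrix supplies labels to a model that has none.

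It is natural to ask how much of this complexity comes from the choice of $W_0$. The case $W_0=0$ looks much simpler. Its sample complexity is bounded independently of $k$ (Magen and Shamir, 2023). Convexity also works against identifiers: if one feature is constant and the others are centered, Jensen's inequality shows that a constant prediction is optimal. So which reference matrices make ERM fail, and can VVP represent SCO without one?

### 1.1 Our contributions

**(i) Sample complexity for a given reference matrix.** We determine the sample complexity of uniform convergence for every $W_0$ with a sufficiently large kernel, up to a constant factor in the accuracy (Theorems 1 and 2). The second term of the formula counts the identifiers available to the loss. The learned part $W-W_0$ contributes a factor $e^{1/\epsilon^2}$, and each singular value $\sigma>\epsilon$ contributes a factor $\sqrt{\sigma/\epsilon}$. The square root is the exact benefit of convexity, since for general Lipschitz losses the formula holds without it.

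If $\|W_0\|\le e^{1/\epsilon^2}$, the lower bound holds for *all* ERMs simultaneously. Thus every ERM needs $\Omega(k/\epsilon^2)$ examples already at $W_0=0$, as long as $\epsilon$ is below a small constant times $1/\sqrt{\log k}$. For larger $\|W_0\|$, our lower bound for ERM omits the factor of the top singular value, and we leave this gap open.

**(ii) An optimal transformation without a reference matrix.** We embed any SCO problem with $N$ possible examples into VVP with $W_0=0$ (Theorem 3). The embedding acts on one example at a time, does not depend on the distribution or the sample, and has no additive error. It loses a factor of $O(\sqrt{\log N})$ in excess risk. No such transformation does better, whatever its dimensions and decoder (Theorem 4).

### 1.2 Additional related work

**Upper bounds for VVPs.** The $O(k/\epsilon^2)$ bound of Maurer (2016) holds for all $W_0$. At $W_0=0$, Magen and Shamir (2023) obtained $(1/\epsilon)^{O(1/\epsilon^2)}$ for Lipschitz losses by truncating $W$ to low rank. We use the same truncation. Our bound removes the logarithm from their exponent, also for non-convex losses, and extends to every $W_0$.

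**Lower bounds for VVPs.** Building on Daniely and Granot (2022), Magen and Shamir shatter $e^{\Omega(1/\epsilon^2)}$ points at $W_0=0$ with a general Lipschitz loss. Their convex lower bound, like that of Schliserman and Koren (2024), uses a nonzero $W_0$. From the latter paper we take two devices: decoding identifiers with a maximum, and repeating the construction of Feldman (2016) in $\Theta(1/\epsilon^2)$ columns.

**Stochastic convex optimization.** The worst ERM in SCO has sample complexity $\widetilde\Theta(d/\epsilon+1/\epsilon^2)$ (Feldman, 2016; Carmon et al., 2023). All ERMs can fail in exponential dimension (Shalev-Shwartz et al., 2010), and also in linear dimension (Burla and Livni, 2026). Burla and Livni record the sample in auxiliary coordinates and decode it with a convex link function. Lemma 4 follows this idea, with one auxiliary output and no labels. Unlike their result, it gives no useful guarantee for approximate ERMs. Chornomaz et al. (2024) study reductions from classification to SCO.

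**Entropy of convex functions.** In fixed dimension, it is classical that convexity halves the exponent of metric entropy (Dudley, 1974; Bronshtein, 1976). Lemma 2 is a version for ellipsoids with dimension-free constants. Its proof uses the Moreau envelope and the parametrization of a monotone graph due to Minty (1962).

## 2 Problem Setup and Basic Definitions

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B^d$ for the Euclidean unit ball, and $x[i]$ for the $i$th entry of $x$. For a positive definite $D$, let $\langle u,v\rangle_D=u^\top Dv$ and $\|u\|_D^2=u^\top Du$. Logarithms are natural, and $C$ denotes a universal constant that may change between statements.

**Vector-valued prediction.** Fix $W_0\in\mathbb R^{k\times m}$ and let $\mathbb B_{W_0}=\{W:\|W-W_0\|_F\le1\}$. An *instance* consists of a convex $1$-Lipschitz loss $\ell:\mathbb R^k\to\mathbb R$ and a distribution $\mathcal D$ on $\mathbb B^m$. For $S=(x_1,\dots,x_n)\sim\mathcal D^n$, set
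$$L(W)=\mathbb E_{x\sim\mathcal D}\,\ell(Wx),\qquad \widehat L(W)=\frac1n\sum_{i=1}^n\ell(Wx_i).$$
An ERM is a minimizer of $\widehat L$ over $\mathbb B_{W_0}$. The excess risk of $W$ is $L(W)-\min_{\mathbb B_{W_0}}L$. We measure uniform convergence by
$$U(S)=\max_{W,W'\in\mathbb B_{W_0}}\big\{L(W)-L(W')-\widehat L(W)+\widehat L(W')\big\}.$$
Taking differences removes the term $\ell(W_0x)$, which can be large but does not affect learning. Every ERM has excess risk at most $U(S)$.

Our constructions use features of norm at most $R$ and $G$-Lipschitz losses, for constants $R,G$. We *normalize* them by replacing $x$ with $x/R$ and $\ell(y)$ with $\ell(Ry)/(RG)$. This leaves $W_0$ unchanged and divides all risks by $RG$.

**Stochastic convex optimization.** An SCO problem with $N$ possible examples is a list of convex $1$-Lipschitz functions $f_1,\dots,f_N:\mathbb B^d\to\mathbb R$. A distribution $p$ on $[N]$ induces the risk $F_p=\sum_zp_zf_z$.

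## 3 Sample Complexity of ERM for a Given Reference Matrix

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W_0$. For $\epsilon\in(0,1]$, define
$$\nu(\epsilon)=\min\Big\{\frac k{\epsilon^2},\ e^{1/\epsilon^2}\prod_{t\ge1}\max\{1,\sigma_t/\epsilon\}^{1/2}\Big\}.\tag{1}$$
Define $\nu^-(\epsilon)$ in the same way, with the product taken over $t\ge2$.

**Theorem 1.** *For every $W_0$, every $\epsilon\in(0,1]$ and every instance, if $n\ge\nu(\epsilon)$ then $\mathbb E\,U(S)\le C\epsilon$.*

**Theorem 2.** *Let $\epsilon\in(0,1]$, and let $W_0\in\mathbb R^{k\times m}$ satisfy $m\ge\operatorname{rank}(W_0)+53/\epsilon^2$.*

*(a) If $n\le\nu(\epsilon)$, there is an instance in which $U(S)\ge2^{-14}\epsilon$ with probability at least $1/8$.*

*(b) If $n\le\nu^-(\epsilon)$, there is an instance, supported on at most $3n$ points, in which with probability at least $1/8$ every ERM has excess risk at least $2^{-14}\epsilon$.*

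The condition on $m$ can always be met by appending zero columns. If $\sigma_1\le e^{1/\epsilon^2}$, then $\sqrt{\sigma_1/\epsilon}\le e^{3/\epsilon^2}$ and hence $\nu^-(\epsilon/2)\ge\nu(\epsilon)$. In this case part (b) matches Theorem 1. At $W_0=0$ we have $\nu^-=\nu$, and solving $\nu(\epsilon)=n$ gives the following.

**Corollary 1.** *Let $W_0=0$, $n\ge3$ and $m\ge53n$. For every rule that selects an ERM, the worst-case expected excess risk is*
$$\Theta\Big(\min\Big\{\sqrt{k/n},\ 1/\sqrt{\log n}\Big\}\Big).$$

Appendix A.3 gives the changes needed for non-convex losses.

### 3.1 The upper bound

We first outline the argument. Up to error $O(\delta)$, the perturbation $(W-W_0)x$ takes only $e^{O(1/\delta^2)}$ values. On the examples where it takes the value $b$, the predictor is the translate $x\mapsto\ell(W_0x+b)$. The metric entropy of the class is therefore about $e^{O(1/\delta^2)}$ times that of the translates.

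We use a standard volume estimate, proved in Appendix A.1.

**Lemma 1.** *A centered ellipsoid with semi-axes $a_t$ contains a $2\delta$-net of size at most*
$$\prod_{t:\,a_t>\delta}(3a_t/\delta)\le\exp\Big(2\sum_ta_t^2/\delta^2\Big).$$

The next lemma is the only step of the upper bound that uses convexity.

**Lemma 2.** *Let $\delta\in(0,1]$ and $K=\prod_{t:\sigma_t>\delta}3\sqrt{\sigma_t/\delta}$. There is a set $\mathcal G$ of at most $(3/\delta)^K$ functions such that, for every $b\in\mathbb B^k$, some $g\in\mathcal G$ satisfies*
$$|\ell(W_0x+b)-g(x)|\le9\delta\quad\text{for all }x\in\mathbb B^m.$$

**Proof.** If $W_0=0$, round $\ell(b)-\ell(0)\in[-1,1]$ toward zero to a multiple of $\delta$. There are at most $3/\delta$ outcomes, and the claim follows.

Otherwise, let $W_0=P\Sigma R^\top$ be a compact singular value decomposition of rank $j$. For $u,v\in\mathbb R^j$, define
$$\phi_b(u)=\ell(P\Sigma u+b),\qquad M_b(v)=\min_{u'\in\mathbb R^j}\Big\{\phi_b(u')+\tfrac12\|u'-v\|_\Sigma^2\Big\}.$$
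Since $\ell(W_0x+b)=\phi_b(R^\top x)$, it suffices to approximate $\phi_b$ on $\mathbb B^j$.

Fix $u\in\mathbb B^j$. Applying $P^\top$ to a subgradient of $\ell$ at $P\Sigma u+b$ gives a vector $s\in\mathbb B^j$ with
$$\phi_b(u')\ge\phi_b(u)+\langle s,u'-u\rangle_\Sigma\quad\text{for all }u'.$$
It follows that $M_b(v)\ge\phi_b(u)+\langle s,v-u\rangle_\Sigma-\frac12\|s\|_\Sigma^2$. Together with the choice $u'=u$ in the definition of $M_b$, this yields
$$\phi_b(u)-\tfrac12\|v-u-s\|_\Sigma^2\ \le\ M_b(v)-\tfrac12\|v-u\|_\Sigma^2\ \le\ \phi_b(u).\tag{2}$$

Apply Lemma 1 to the ellipsoid $2\Sigma^{1/2}\mathbb B^j$ at scale $2\sqrt\delta$. We obtain a $4\sqrt\delta$-net $\mathcal N$ of $2\mathbb B^j$ in the norm $\|\cdot\|_\Sigma$, with $|\mathcal N|\le K$. As $u+s\in2\mathbb B^j$, inequality (2) shows that
$$\max_{v\in\mathcal N}\Big\{M_b(v)-\tfrac12\|v-u\|_\Sigma^2\Big\}$$
is within $8\delta$ of $\phi_b(u)$.

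This expression depends on $b$ only through the numbers $M_b(v)-M_0(v)$ for $v\in\mathcal N$. They lie in $[-1,1]$, because $|\phi_b-\phi_0|\le1$ everywhere. Rounding them toward zero to multiples of $\delta$ adds error at most $\delta$ and leaves at most $(3/\delta)^K$ functions. ∎

**Proof of Theorem 1.** Let $h_W(x)=\ell(Wx)-\ell(W_0x)\in[-1,1]$. With independent uniform signs $\xi_i$, let
$$\mathcal R_S=\mathbb E_\xi\max_{W\in\mathbb B_{W_0}}\frac1n\sum_i\xi_ih_W(x_i).$$
Symmetrization gives $\mathbb E\,U(S)\le4\,\mathbb E\,\mathcal R_S$. For every $1$-Lipschitz loss, $\mathcal R_S\le\sqrt{2k/n}$ (Maurer, 2016, Corollary 4; see Schliserman and Koren, 2024, Appendix A.1). This settles the case $n\ge k/\epsilon^2$.

Suppose now that $n$ is at least the second term in (1), and put $\delta=9\epsilon$. Since $\mathcal R_S\le1$, we may assume $\delta\le1$. With $K$ as in Lemma 2, we have $n\ge e^{81/\delta^2}K$.

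Let $q=\lfloor1/\delta^2\rfloor$ and fix $W\in\mathbb B_{W_0}$. At most $q$ singular values of $W-W_0$ exceed $\delta$. Hence there are $Q\in\mathbb R^{k\times q}$ and $V\in\mathbb R^{q\times m}$ with
$$\|W-W_0-QV\|\le\delta,\qquad\|Q\|\le1,\qquad\|V\|_F\le1.$$

The linear map $V\mapsto n^{-1/2}(Vx_1,\dots,Vx_n)$ has squared Hilbert–Schmidt norm at most $q$. By Lemma 1 there is a set $\mathcal V$ of at most $e^{2/\delta^4}$ matrices in the unit Frobenius ball, depending only on $S$, that contains some $V'$ with
$$\frac1n\sum_i\|(V-V')x_i\|\le2\delta.$$

For each $V'\in\mathcal V$, fix a $2\delta$-net of the ellipsoid $V'\mathbb B^m\subseteq\mathbb B^q$. By Lemma 1 its size can be taken to be at most $e^{2/\delta^2}$. Let $a(i)$ be a net point nearest to $V'x_i$. Then
$$\frac1n\sum_i\big|\ell(Wx_i)-\ell(W_0x_i+Qa(i))\big|\le5\delta.$$

For each net point $a$, choose $g_a\in\mathcal G$ by applying Lemma 2 with $b=Qa$. Consider the vector with entries $g_{a(i)}(x_i)-\ell(W_0x_i)$, clipped to $[-1,1]$. It approximates $(h_W(x_i))_i$ with average absolute error at most $14\delta$. It is determined by $V'$ and the list $(g_a)$, so we never need to specify $Q$. The logarithm $H$ of the number of such vectors satisfies
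$$H\le\frac2{\delta^4}+e^{2/\delta^2}K\log\frac3\delta\le\delta^2e^{81/\delta^2}K\le\delta^2n.$$
Massart's finite class lemma now gives $\mathcal R_S\le14\delta+\sqrt{2H/n}\le16\delta$. ∎

### 3.2 The lower bound

The proof has three steps. We construct as many identifiers as $W_0$ allows. We then use them to implement Feldman's function, which creates a bad ERM. Finally, we add one output that eliminates all other ERMs.

Throughout, let $\gamma=\epsilon/256$. Call a diagonal matrix *available* if its diagonal consists of a sublist of the singular values $\sigma_t>\epsilon$, together with at most $2/\epsilon^2$ copies of $\epsilon/2$. The singular values will come from $W_0$ and the copies from $W-W_0$.

**Lemma 3.** *Let $2\le N\le\nu(\epsilon)$. There are an available matrix $D$ of order $r\le N+1$, vectors $c_1,\dots,c_N\in\mathbb R^r$ with $\|c_i\|^2\le5/4$, and affine $\sqrt2$-Lipschitz functions $s_1,\dots,s_N$ such that*
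$$s_i(Dc_i)\ge s_{i'}(Dc_i)+\gamma\quad\text{for all }i'\ne i.\tag{3}$$
*If $N\le\nu^-(\epsilon)$, we can also ensure that $s_i(Dc_i)=0$ for all $i$.*

**Proof.** List the singular values exceeding $\epsilon$, followed by $\lfloor1/\epsilon^2\rfloor$ copies of $\epsilon/2$. To an entry $\alpha$ associate the factor
$$\sqrt{\alpha/(2\gamma)}=\sqrt{128\alpha/\epsilon}\ge8.$$
Since $8^{\lfloor1/\epsilon^2\rfloor}\ge e^{1/\epsilon^2}$, the product of the factors is at least $\nu(\epsilon)\ge N$. If there are more than $N$ entries, keep only $N$ of them. The product is then still at least $N$. Let $D$ have the remaining entries on its diagonal.

Take a maximal subset of $\mathbb B^r$ whose distinct points satisfy $\frac12\|c-c'\|_D^2\ge\gamma$. The translates of $\{c:\frac12\|c\|_D^2<\gamma\}$ by these points cover $\mathbb B^r$. Comparing volumes, the number of points is at least the product of the factors. Choose $N$ of them and set
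$$s_i(y)=\langle c_i,y\rangle-\tfrac12\|c_i\|_D^2.$$
Then $s_i(Dc_i)-s_{i'}(Dc_i)=\frac12\|c_i-c_{i'}\|_D^2$, which proves (3).

For the last claim, run this construction without $\sigma_1$. Let $\alpha_0=\sigma_1$ if $\sigma_1>\epsilon$, and $\alpha_0=\epsilon/2$ otherwise. In both cases $\alpha_0\ge\|D\|$. Append the entry $\alpha_0$ to $D$, and append the coordinate $\|c_i\|_D^2/(2\alpha_0)\le1/2$ to $c_i$. Finally, subtract the new coordinate of $y$ from every $s_i(y)$. This preserves (3) and makes $s_i(Dc_i)=0$. ∎

The next lemma says that, with one more output, an arbitrary function of the empirical distribution becomes the unique ERM of a convex loss. The new output solves a least-squares problem. For generic features, each fitted value reveals both the example and the empirical distribution.

**Lemma 4.** *Let $\mathcal P$ be a finite set of distributions on $[M]$, each supported on more than $q$ points. Let $A_p\in\mathbb R^{k'\times q}$ be arbitrary for $p\in\mathcal P$. For almost every $(x_1,\dots,x_M)\in(\mathbb R^q)^M$, there are a convex Lipschitz function $h:\mathbb R^{k'}\times\mathbb R\to\mathbb R$ and vectors $v_p\in\frac12\mathbb B^q$ such that, for every $p\in\mathcal P$, the pair $(A_p,v_p)$ is the unique minimizer of*
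$$H_p(A,v)=\sum_ap_a\,h\big(Ax_a,\langle v,x_a\rangle\big).$$

**Proof.** The matrices $G_p=\sum_ap_ax_ax_a^\top$ are invertible almost everywhere. For $\theta>0$ and $a\in\operatorname{supp}p$, put
$$v_p=\theta G_p^{-1}\sum_bp_bx_b,\qquad t_{p,a}=\langle v_p,x_a\rangle.$$
These satisfy the normal equations
$$\sum_ap_a(t_{p,a}-\theta)x_a=0.\tag{4}$$

We claim that the numbers $t_{p,a}$ are distinct almost everywhere. Each $t_{p,a}/\theta$ is a rational function of the features. For $(p,a)\ne(p',a')$, it therefore suffices to find one configuration in which $G_p$ and $G_{p'}$ are invertible and $t_{p,a}\ne t_{p',a'}$.

- Suppose $a\ne a'$. Set $x_a=0$, and place the other points on the hyperplane $x[1]=1$ so that any $q$ of them are linearly independent. Both matrices are invertible and $v_{p'}=\theta e_1$. Thus $t_{p,a}=0$ and $t_{p',a'}=\theta$.

- Suppose $a=a'$ and $p\ne p'$. Choose $b$ with $p_b/p_a\ne p'_b/p'_a$. Set $x_a=e_1$ and $x_b=-e_1$, and place the other points in $e_1^\perp$ so that any $q-1$ of them are linearly independent. Both matrices are invertible. We get $t_{p,a}=\theta(p_a-p_b)/(p_a+p_b)$ and the analogous formula for $p'$, and these values differ.

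Fix features for which the claim holds, and choose $\theta$ small enough that all $\|v_p\|\le1/2$. Define
$$h(y,t)=\max_{p\in\mathcal P,\ a\in\operatorname{supp}p}\Big\{(t-\theta)^2-(t-t_{p,a})^2+\kappa\|y-A_px_a\|\Big\}.$$
The difference of squares is affine in $t$, so $h$ is convex and Lipschitz. Since the $t_{p,a}$ are distinct, we can choose $\kappa>0$ so small that the maximum at each point $(A_px_a,t_{p,a})$ is attained by $(p,a)$. Then for all $y,t$,
$$h(y,t)\ge h(A_px_a,t_{p,a})+2(t_{p,a}-\theta)(t-t_{p,a})+\kappa\|y-A_px_a\|.$$
Substitute $(y,t)=(Ax_a,\langle v,x_a\rangle)$ and average over $a\sim p$. The middle term vanishes by (4), which leaves
$$H_p(A,v)\ge H_p(A_p,v_p)+\kappa\sum_ap_a\|(A-A_p)x_a\|.\tag{5}$$
As $G_p$ is invertible, every minimizer has $A=A_p$.

To make $v_p$ unique as well, replace $\|y-A_px_a\|$ by $\|y-A_px_a\|+|t-t_{p,a}|$ in the definition of $h$, decreasing $\kappa$ if necessary. The same argument then gives (5) with the additional term $\kappa\sum_ap_a|\langle v-v_p,x_a\rangle|$. ∎

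**Proof of Theorem 2.** Let $J=\lceil50/\epsilon^2\rceil\le51/\epsilon^2$. If $n<10J$, both parts follow from the scalar lower bound in Appendix A.2. Assume $n\ge10J$ and put $N=\lceil2n/J\rceil$. Using $n\le k/\epsilon^2$, we have
$$2n\le NJ\le3n,\qquad 20\le N\le\tfrac3{50}\min\{k,n\}.$$
Take $D,c_i,s_i$ from Lemma 3, with $s_i(Dc_i)=0$ in part (b). Note that $r+12N+1\le k$ and $r+J\le n/2$.

*Coordinates.* Let $D_0$ be $D$ with the copies of $\epsilon/2$ replaced by zeros. Since $\dim\ker W_0\ge2/\epsilon^2+J$, we can choose orthonormal coordinates for subspaces
$$\mathbb R^r\times\mathbb R^J\subseteq\mathbb R^m,\qquad\mathbb R^r\times\mathbb R^{12N}\times\mathbb R\subseteq\mathbb R^k$$
in which $W_0(c,v)=(D_0c,0,0)$. Our features lie in the first subspace, and our losses depend only on the projection to the second. We may therefore identify $W$ with the corresponding block, which again ranges over a unit Frobenius ball around $W_0$.

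*Construction.* For $d\ge100$ there are at least $2^{d/12}$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$ (Schliserman and Koren, 2024, Appendix A.2). Choose such vectors $u_A\in\mathbb R^{12N}$, indexed by the subsets $A\subseteq[N]$. Let $\mathcal D$ be uniform on the points
$$x_{ij}=(c_i,e_j),\qquad(i,j)\in\Omega=[N]\times[J],$$
which have norm at most $3/2$. For $T\subseteq\Omega$, let $T_j=\{i:(i,j)\in T\}$ and define
$$W_T(c,v)=\Big(Dc,\ \gamma\sum_jv[j]\,u_{T_j},\ 0\Big).$$
Then $\|W_T-W_0\|_F^2\le1/2+J\gamma^2\le3/4$. Define also
$$\psi_i(w)=\max\Big\{\frac\gamma2,\ \max_{A\not\ni i}\langle u_A,w\rangle\Big\},\qquad\ell_1(y,w,t)=\max_{i\in[N]}\{s_i(y)+\psi_i(w)\}.$$
The loss $\ell_1$ is convex and $\sqrt3$-Lipschitz. The value $\psi_i(\gamma u_A)$ is $\gamma/2$ if $i\in A$ and $\gamma$ otherwise. By (3), the maximum defining $\ell_1(W_Tx_{ij})$ is attained at $i$, so
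$$\ell_1(W_Tx_{ij})=s_i(Dc_i)+\frac\gamma2+\frac\gamma2\,\mathbf 1[(i,j)\notin T].\tag{6}$$

*Part (a).* Let $T$ be the set of sampled pairs, so that $|T|\le|\Omega|/2$. By (6), $W_T$ and $W_\Omega$ have the same empirical risk, while $L(W_T)-L(W_\Omega)\ge\gamma/4$. After normalizing with $R=G=2$, we have $U(S)\ge\gamma/16$.

*Part (b).* Let $\ell_2=\max\{0,\ell_1-2\gamma/3\}$. By (6), the value of $\ell_1-2\gamma/3$ at $W_Tx_{ij}$ is $-\gamma/6$ for $(i,j)\in T$ and $\gamma/3$ otherwise. After any sufficiently small perturbation of the features, we therefore have $\|x_{ij}\|\le2$ and, for all $T$,
$$\ell_2(W_Tx_{ij})=0\ \text{ if }(i,j)\in T,\qquad\ell_2(W_Tx_{ij})\ge\gamma/4\ \text{ if }(i,j)\notin T.\tag{7}$$

Let $\mathcal P$ consist of the empirical distributions of $n$-samples from $\Omega$ with more than $n/2$ distinct elements. The expected number of draws that repeat an earlier one is at most $n^2/(2|\Omega|)\le n/4$. By Markov's inequality, the empirical distribution belongs to $\mathcal P$ with probability at least $1/2$.

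For $p\in\mathcal P$, let $A_p$ be $W_{\operatorname{supp}p}$ without its last row. Perturb the features so that both (7) and Lemma 4 hold, with $q=r+J$. Set $\ell=\ell_2+\eta h$, where $\eta>0$ is so small that $\ell$ is $2$-Lipschitz and $|\eta h(Wx_{ij})|\le\gamma/32$ for all $W\in\mathbb B_{W_0}$ and $(i,j)\in\Omega$.

Suppose the empirical distribution is $p\in\mathcal P$. The matrix $A_p$ with the row $v_p$ appended is feasible, as its squared distance from $W_0$ is at most $3/4+1/4$. It minimizes the empirical mean of $\ell_2$ by (7), and it is the unique minimizer of the empirical mean of $h$. It is therefore the unique ERM. By (7), its population risk exceeds that of $W_\Omega$ by at least $\gamma/8-\gamma/16$. Normalizing with $R=G=2$ leaves excess risk at least $\gamma/64=2^{-14}\epsilon$. ∎

## 4 Black-box Transformation from SCO to VVP with $W_0=0$

A *transformation* of an SCO problem $f_1,\dots,f_N$ consists of a reference matrix $W_0$, a convex $1$-Lipschitz loss $\ell$, distributions $\mu_1,\dots,\mu_N$ on $\mathbb B^m$, and an arbitrary decoder $\pi:\mathbb B_{W_0}\to\mathbb B^d$. Write
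$$L_p(W)=\sum_zp_z\,\mathbb E_{x\sim\mu_z}\ell(Wx).$$
The transformation has *ratio* $\rho>0$ if, for every distribution $p$ on $[N]$ and every $W\in\mathbb B_{W_0}$,
$$\rho\,\Big(F_p(\pi(W))-\min_{\mathbb B^d}F_p\Big)\le L_p(W)-\min_{\mathbb B_{W_0}}L_p.\tag{8}$$

To use it, replace each training example $z$ by a draw from $\mu_z$, run any VVP learner, and decode its output. This notion differs from the conversion of Schliserman and Koren (2024), which builds the loss from a sample, allows infinitely many possible examples, and has an additive error.

**Theorem 3.** *Every $d$-dimensional SCO problem with $N\ge2$ possible examples has a transformation with $W_0=0$, $k=d+O(\log N)$, $m=O(\log N)$ and ratio $\rho\ge1/(C\sqrt{\log N})$.*

**Theorem 4.** *For every $n\ge2$ there is an SCO problem with $N=3n$ and $d=55n$ that has the following property. If a transformation of it has ratio $\rho$, and its reference matrix satisfies $\nu(\epsilon)\le n$ for some $\epsilon\in(0,1]$, then $\rho\le C\epsilon$.*

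At $W_0=0$, Theorem 4 gives $\rho=O(1/\sqrt{\log N})$ for all $k$ and $m$, so the ratio in Theorem 3 is optimal. It also shows that a constant ratio requires $k=\Omega(d)$ and, if $W_0$ has fixed rank $j$, $\|W_0\|=\Omega(N^{2/j})$.

### 4.1 The transformation

We first explain the construction. Without a reference matrix, the identifiers must be produced by $W$ itself. A block proportional to the identity in dimension $r_3=O(\log N)$ has room for them, and the norm constraint allows its scale to be of order $1/\sqrt{r_3}$. However, the maximum that decodes the identifiers charges the learner for the trace of this block. A learner would therefore erase it.

We refund this charge exactly, through auxiliary examples that reward the diagonal entries of the block. These examples need identifiers too, but only $2r_3$ of them, which fit in dimension $r_2=O(\log r_3)$. Refunding the second charge takes $2r_2$ identifiers, few enough to fit on a line. On a line, a single linear term refunds the charge.

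The codes come from the following lemma, proved in Appendix B.

**Lemma 5.** *For every $M\ge2$ there are $M+1$ orthonormal bases of $\mathbb R^r$, with $r=O(\log M)$, such that $|\langle c,c'\rangle|\le1/2$ whenever $c$ and $c'$ belong to different bases.*

Subtracting constants, assume $f_z(0)=0$. Let $\Pi$ be the projection onto $\mathbb B^d$, and define
$$\tilde f_z(w)=\min_{u\in\mathbb B^d}\{f_z(u)+\|w-u\|\}+\|w-\Pi w\|.$$
The first term is a convex $1$-Lipschitz extension of $f_z$, and the second is the distance to the ball. Thus $\tilde f_z$ is a convex $2$-Lipschitz extension of $f_z$ with $\tilde f_z(w)\ge f_z(\Pi w)$.

**(i) Codes.** Each level $s\in\{1,2,3\}$ has a label set $I_s$, an additional blank label $0$, and a set of codewords $\mathcal C_{s,i}\subseteq\mathbb B^{r_s}$ for each $i\in I_s\cup\{0\}$. We define them from level $3$ downward, with
$$I_3=[N]\times\{\pm1\},\qquad I_2=\mathcal C_{3,0},\qquad I_1=\mathcal C_{2,0}.$$
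For $s=3,2$, apply Lemma 5 with $M=|I_s|$, and let $\mathcal C_{s,i}$ consist of the vectors of one basis and their negatives. For $s=1$, let $r_1=1$ and $\mathcal C_{1,0}=\{0\}$, and assign the set $\{\pm t/(2r_2)\}$ to the $t$th label in $I_1$.

Codewords with different labels at level $s$ are at distance at least $\kappa_s$, where $\kappa_3=\kappa_2=1$ and $\kappa_1=1/(2r_2)$.

**(ii) Scales.** Set $(a_1,a_2,a_3,a_4)=(1/2,144a,12a,a)$ with $a=1/(C\sqrt{\log N})$. We have $r_3=O(\log N)$ and $r_2^2=O(\log^2(2r_3))=O(\sqrt{r_3})$. Hence, for $C$ large enough,
$$a_s\kappa_s^2\ge12a_{s+1}\quad(s=1,2,3),\qquad a_1^2+r_2a_2^2+r_3a_3^2+a_4^2\le1.\tag{9}$$

**(iii) Features.** To sample from $\mu_z$, draw $\tau\in\{1,2,3\}$ and $c_4\in\{\pm1\}$ independently and uniformly. Then, for $s=3,2,1$ in turn, set
$$i_s=\begin{cases}0&\text{if }s\ne\tau,\\(z,c_4)&\text{if }s=\tau=3,\\c_{s+1}&\text{if }s=\tau\le2,\end{cases}$$
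and draw $c_s$ uniformly from $\mathcal C_{s,i_s}$. In the third case $i_{s+1}=0$, so $c_{s+1}$ does belong to $I_s$. Output
$$x=(1+c_1,\ c_2,\ c_3,\ c_4).$$
Let $\lambda=\mathbb E\,c_1^2\in[0,1]$. The law of $c_1$ does not depend on $z$, and so neither does $\lambda$.

**(iv) Loss.** Write $y=(y_1,y_2,y_3,y_4)\in\mathbb R\times\mathbb R^{r_2}\times\mathbb R^{r_3}\times\mathbb R^d$. Put $\bar y_1=y_1-a_1$, $\bar y_2=y_2$ and $\bar y_3=y_3$. Associate functions to the labels by
$$h_{s,0}=0,\qquad h_{s,i}(u)=-3\langle i,u\rangle\ \ (s\le2,\ i\in I_s),\qquad h_{3,(z,\xi)}(u)=a\tilde f_z(\xi u/a).$$
The loss is
$$\ell(y)=-\lambda y_1+\sum_{s=1}^3\ \max_{i\in I_s\cup\{0\},\ c\in\mathcal C_{s,i}}\Big\{\langle c,\bar y_s\rangle-\frac{a_s}2\|c\|^2+h_{s,i}(y_{s+1})\Big\}.\tag{10}$$

**(v) Decoder.** Partition $W$ into blocks $W_{ss'}$ according to the blocks of $y$ and $x$. The block $W_{44}$ is a vector in $\mathbb R^d$. Return $\pi(W)=\Pi W_{44}$.

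**Proof of Theorem 3.** The loss (10) is convex and $11$-Lipschitz, and the features have norm at most $3$. We normalize at the end.

*A lower bound for every matrix.* Fix $z$ and $W$, draw $x\sim\mu_z$, and let $y=Wx$. Selecting $(i_s,c_s)$ in the $s$th maximum of (10) gives
$$\ell(y)\ge-B+(c_1-\lambda)y_1+\sum_{s=2}^3\big(1-3\cdot\mathbf 1[\tau=s-1]\big)\langle c_s,y_s\rangle+\mathbf 1[\tau=3]\,a\tilde f_z(c_4y_4/a),\tag{11}$$
where $B=a_1c_1+\sum_{s\le3}a_s\|c_s\|^2/2$. The number $\beta=-\mathbb EB$ depends on neither $W$ nor $z$.

Condition on $\tau$. Each of $c_4,c_3,c_2,c_1$ has mean zero given those drawn before it, so these vectors are centered and pairwise uncorrelated. For $s=2,3$, the second moment of $c_s$ is $I/r_s$ whatever its label. Hence
$$\mathbb E[\langle c_s,y_s\rangle\mid\tau]=\operatorname{tr}(W_{ss})/r_s\quad(s=2,3),\qquad\mathbb E[c_4y_4\mid\tau]=W_{44}.$$
The first expression does not depend on $\tau$, so the sum over $s$ in (11) has mean zero. Also,
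$$\mathbb E[(c_1-\lambda)y_1]=W_{11}(\mathbb E\,c_1^2-\lambda)=0.$$
Applying Jensen's inequality to the last term of (11), we obtain
$$\mathbb E_{x\sim\mu_z}\ell(Wx)\ \ge\ \beta+\frac a3\tilde f_z(W_{44})\ \ge\ \beta+\frac a3f_z(\pi(W)).\tag{12}$$

*The bound is attained.* For $w\in\mathbb B^d$, let $W_w$ be block diagonal with blocks $a_1$, $a_2I$, $a_3I$ and $aw$. By (9), $\|W_w\|_F\le1$. At $y=W_wx$ we have $\bar y_s=a_sc_s$ for $s\le3$, so the candidate $(i,c)$ in the $s$th maximum has value
$$\frac{a_s}2\big(\|c_s\|^2-\|c-c_s\|^2\big)+h_{s,i}(y_{s+1}).$$

Among candidates with $i=i_s$, the choice $c=c_s$ is best. A candidate with another label loses at least $a_s\kappa_s^2/2\ge6a_{s+1}$ in the first term. It gains at most $6a_{s+1}$ in the second, because $|h_{s,i}(y_{s+1})|\le3a_{s+1}$ for every $i$. Thus (11) holds with equality. Since $c_4y_4/a=w$, so does (12).

It follows that $\min L_p=\beta+\frac a3\min F_p$ for every $p$. Averaging (12) over $z\sim p$ then gives (8) with ratio $a/3$. After normalizing with $R=3$ and $G=11$, the ratio is $a/99$. ∎

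### 4.2 Optimality of the transformation

Inequality (8) applies to empirical distributions as well, so a transformation carries empirical minimizers to empirical minimizers. We apply this to an SCO problem in which all of them overfit.

**Proof of Theorem 4.** Let $W_1\in\mathbb R^{n\times55}$ have rank two, with both nonzero singular values equal to $n^2$. For this matrix $\nu^-(1)=n$. Apply Theorem 2(b) with $\epsilon=1$, obtaining a loss $\ell'$ and a distribution $p$ on points $x'_1,\dots,x'_{3n}$, some of which may have zero mass. Identify $\mathbb B^{55n}$ with the unit Frobenius ball, and put
$$f_z(w)=\ell'\big((W_1+w)x'_z\big).$$
These functions are convex and $1$-Lipschitz. Let $\hat p$ be the empirical distribution of $n$ independent draws $z_1,\dots,z_n$ from $p$. With probability at least $1/8$, every minimizer of $F_{\hat p}$ has excess risk at least $2^{-14}$ under $p$.

Consider any transformation of this problem with ratio $\rho$, and let $\widehat W$ minimize $L_{\hat p}$. By (8) applied to $\hat p$, the point $\pi(\widehat W)$ minimizes $F_{\hat p}$. On the event above, (8) applied to $p$ gives
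$$2^{-14}\rho\le L_p(\widehat W)-\min L_p\le\max_{W,W'}\big\{L_p(W)-L_p(W')-L_{\hat p}(W)+L_{\hat p}(W')\big\}.\tag{13}$$

Now draw $x_t\sim\mu_{z_t}$ independently. Then $S=(x_1,\dots,x_n)$ is an i.i.d. sample from a VVP instance with risk $L_p$, and $\mathbb E[\widehat L\mid z_1,\dots,z_n]=L_{\hat p}$. By Jensen's inequality, the right side of (13) is at most $\mathbb E[U(S)\mid z_1,\dots,z_n]$. Since $U(S)\ge0$, taking expectations and applying Theorem 1 gives
$$2^{-17}\rho\le\mathbb E\,U(S)\le C\epsilon.$$
∎

## A Proofs of Section 3

### A.1 Covering ellipsoids

**Proof of Lemma 1.** Let $E'$ be the section of the ellipsoid by the span of its axes with $a_t>\delta$. Every point of the ellipsoid is within $\delta$ of $E'$. A maximal $\delta$-separated subset of $E'$ is therefore a $2\delta$-net. Within that span, the open balls of radius $\delta/2$ around its points are disjoint and lie in $\frac32E'$. Comparing volumes gives the first bound. The second follows from $\log(3u)\le2u^2$ for $u\ge1$. ∎

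### A.2 The lower bound for small samples

We prove Theorem 2 when $n<10J\le510/\epsilon^2$. Take a unit vector $e\in\ker W_0$ and the loss $\ell(y)=y[1]$. Let $x=\pm e$ with probabilities $(1\pm b)/2$, where $b=1/(8\sqrt n)$. Then $L(W)=b\,(We)[1]$, and $(We)[1]$ ranges over $[-1,1]$.

A sum of $n$ unbiased signs is negative with probability at least $1/4$. The KL divergence of one biased sign from an unbiased one is at most $b^2$. By Pinsker's inequality, the bias changes this probability by at most $b\sqrt{n/2}<1/8$.

So with probability at least $1/8$ the sampled signs have a negative sum. On this event every ERM has $(We)[1]=1$, and its excess risk is $2b\ge\epsilon/100$. The same lower bound holds for $U(S)$. ∎

### A.3 Non-convex losses

If all $1$-Lipschitz losses are allowed, Theorems 1 and 2 hold with the exponent $1/2$ in (1) replaced by $1$. Moreover, Theorem 2(b) then holds with $\nu$ in place of $\nu^-$. Only two steps change.

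In Lemma 2, take a $2\delta$-net of $W_0\mathbb B^m$ of size at most $K=\prod_{\sigma_t>\delta}(3\sigma_t/\delta)$. Round $\ell(v+b)-\ell(v)$ at each net point $v$, and approximate $\ell(W_0x+b)$ using the net point nearest to $W_0x$. This gives at most $(3/\delta)^K$ functions, with error at most $3\delta$.

In Lemma 3, choose the points $c_i$ so that $\|D(c_i-c_{i'})\|\ge\gamma$. The volume argument now assigns the factor $\alpha/\gamma$ to a diagonal entry $\alpha$. The $1$-Lipschitz functions $s_i(y)=-\|y-Dc_i\|$ satisfy both (3) and $s_i(Dc_i)=0$, with no extra coordinate.

The proof of Theorem 2 uses the affinity of the $s_i$ only to conclude that the loss is convex, so the rest is unchanged. ∎

## B Proofs of Section 4

**Proof of Lemma 5.** Choose the bases independently from the Haar measure on the orthogonal group. Two vectors from different bases are independent and uniform on the sphere. By the standard bound on spherical caps, their inner product exceeds $1/2$ in absolute value with probability at most $2e^{-r/8}$. There are at most $(M+1)^2r^2/2$ such pairs. The failure probability is thus at most $(M+1)^2r^2e^{-r/8}$, which is less than $1$ for $r=\lceil C\log M\rceil$ with $C$ large enough. ∎
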